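# How much can be gained from the law of the residual: sharp limits for Wasserstein estimates of the generalisation error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the learning of a function from $N$ random point values by minimisation of an empirical $L^p$ loss, $1<p<\infty$. Loulakis and Makridakis control the generalisation error by the Wasserstein distance between the true and the empirical law of the residual. They bound this distance by a Lipschitz constant times $W_p(\mu,\mu_N)$, and ask for a direct estimate. We determine how much a direct estimate in terms of the Lipschitz constant can gain. We show that (i) for every sampling law and in every dimension the gain is at most $C_pN^{(p-1)/(2p^2)}$, hence never of larger order than $N^{1/8}$; (ii) a fixed law in dimension $d>p$ attains this order for all $N$; (iii) for networks with $k\le p$ outputs the sharp exponent is $(p-k)/(2p^2)$.

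## 1. Neural network interpolation and the law of the residual

### 1.1 The model problem

Let $1<p<\infty$, and let $X_1,\dots,X_N$ be independent points of $D\subset\mathbb R^d$ with a common law $\mu$ of finite $p$-th moment. Write $\mu_N=\frac1N\sum_i\delta_{X_i}$. Given a target $f:D\to\mathbb R^k$ and a set $V$ of networks, let $u_{\mathbf X}$ minimise
$$\mathcal E_N(v)=\int_D|v-f|^p\,d\mu_N$$
over $V$. Let $L_{\mathbf X}$ be the Lipschitz constant of the residual $u_{\mathbf X}-f$.

Theorem 4.1 of Loulakis and Makridakis [7] is proved in two steps. The first is
$$\|u_{\mathbf X}-f\|_{L^p(\mu)}\le\min_V\mathcal E_N^{1/p}+\mathcal R_{\mathbf X},\qquad \mathcal R_{\mathbf X}=W_p\big([u_{\mathbf X}-f]_\sharp\mu,\,[u_{\mathbf X}-f]_\sharp\mu_N\big).\tag{1.1}$$
The second is
$$\mathcal R_{\mathbf X}\le L_{\mathbf X}\,W_p(\mu,\mu_N).\tag{1.2}$$
They treat $k=1$, but the argument is the same for all $k$, and it uses no structure of $V$. In the remark following that theorem they propose to obtain finer bounds by estimating $\mathcal R_{\mathbf X}$ directly, without (1.2). Our aim is to find how far this proposal can go.

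### 1.2 Direct estimates and their gain

**Definition 1.1** (gain). For probability measures $\mu,\nu$ on $\mathbb R^d$ set
$$S_{p,k}(\mu,\nu)=\sup\big\{W_p(g_\sharp\mu,g_\sharp\nu):\ g:\mathbb R^d\to\mathbb R^k\text{ is 1-Lipschitz}\big\}.$$
If $\mu$ is not a Dirac mass, set
$$\operatorname{Gain}_{p,k}(\mu,N)=\left(\frac{\mathbb E\,W_p^p(\mu,\mu_N)}{\mathbb E\,S_{p,k}^p(\mu,\mu_N)}\right)^{1/p}\ge1 .$$

The number $S_{p,k}(\mu,\mu_N)$ is the smallest that can replace $W_p(\mu,\mu_N)$ in (1.2) for all Lipschitz residuals. The gain is the factor by which this replacement reduces the sampling term.

## 2. State of the art and results

The estimate (1.2) reduces the sampling error to an optimal matching problem. For compactly supported $\mu$, the mean $\mathbb EW_p^p(\mu,\mu_N)$ is $O(N^{-p/d})$ if $d>2p$ and $O(N^{-1/2})$ if $d<2p$ [6]; see [11] for intrinsic dimensions. The generalisation bound of [7] is presented again in the recent survey [8].

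Kantorovich–Rubinstein duality gives $W_1\le S_{p,k}\le W_p$. Thus nothing can be gained when $p=1$, and the gain is bounded for the uniform law on a cube of dimension $d>2p$. For a general law on a set of diameter $\Delta$, one can combine $W_p^p\le\Delta^{p-1}W_1$ with $\mathbb EW_1\ge c(\mu)N^{-1/2}$. This bounds the gain by $C(\mu)N^{(p-1)/(2p)}$. We show that the sharp exponent is $p$ times smaller, and that the constant need not depend on $\mu$.

#### The largest possible gain

Theorems 4.1 and 5.1 together give
$$\sup_\mu\operatorname{Gain}_{p,1}(\mu,N)\asymp N^{\frac{p-1}{2p^2}},\qquad \sup_\mu\operatorname{Gain}_{p,k}(\mu,N)=N^{\frac{p-k}{2p^2}+o(1)}\quad(2\le k\le p).$$
The suprema run over all laws in all dimensions. In any dimension $d>p$, a single law gives the lower bounds for all $N$. For least squares it is a law on a curve in $\mathbb R^3$, for which (1.2) gives the rate $N^{-1/4}$ and the direct estimate gives exactly $N^{-3/8}$.

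For scalar outputs the exponent is already sharp in the plane (Theorem 5.2 and Remark 5.2). On the line there is no gain.

The main step of the upper bound is a resampling argument (Proposition 4.2). It shows that the bulk of the values of a Kantorovich potential for a random matching lies in an interval of length about $\sqrt N$ times the mean matching cost.

#### The role of minimality

One might hope that the residual of a minimiser behaves better than an arbitrary Lipschitz function. Theorem 4.2 shows that, for $k=1$ and without assumptions on $V$, minimality saves at most a logarithm. All our lower bounds concern the term $\mathcal R_{\mathbf X}$ and its majorant $S_{p,k}$. The generalisation error itself may be smaller than the right side of (1.1).

#### Remarks on bibliography

The quantity $S_{p,1}$ is the observable Wasserstein distance of dos Santos, Mauri, Mio and Needham [5], who show that it is a metric dominated by $W_p$. Restricting $g$ to linear functions gives the max-sliced distance. Its empirical rates are studied in [4]. Hölder comparisons with Wasserstein distances, with exponents depending on $d$, are obtained in [3, 9, 13]. We know of no earlier sharp comparison of $S_{p,k}(\mu,\mu_N)$ with $W_p(\mu,\mu_N)$ in terms of the sample size.

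Several of our tools are classical: symmetrisation, the infimal convolutions of Hopf–Lax and McShane, Assouad's snowflake arcs [2], and dyadic decompositions as in [6, 11]. The counting of levels in Lemma 5.1 is the covering argument of Sard's theorem. The examples use the mechanism behind Whitney's function that is non-constant on an arc of critical points [12].

## 3. Setting and preliminaries

We write $A(\mu,\nu)$ for the set of plans between $\mu$ and $\nu$, and refer to [10] for the standard facts of optimal transport. By gluing, every plan between $g_\sharp\mu$ and $g_\sharp\nu$ is the image of a plan in $A(\mu,\nu)$. Unless indicated otherwise, $C$ and $c$ depend only on $p$, $k$ and the parameters $s,\Lambda$ of the arc (3.4) in use.

### 3.1 Distances of measures

**Lemma 3.1.** *Let $\mathsf d$ be $W_p$ or $S_{p,k}$. Then $\mathsf d$ satisfies the triangle inequality, $\mathsf d^p$ is jointly convex, and*
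$$\mathsf d(\mu,\nu)\le C\,\mathsf d\big(\mu,\tfrac12(\mu+\nu)\big).$$

*Proof.* The first two properties hold for $W_p$ and pass to the supremum over $g$. Put $\nu_j=2^{-j}\mu+(1-2^{-j})\nu$. Then $\nu_{j+1}=2^{-j}\frac{\mu+\nu}2+(1-2^{-j})\nu$. Convexity gives $\mathsf d(\nu_j,\nu_{j+1})\le2^{-j/p}\mathsf d(\mu,\frac{\mu+\nu}2)$ and $\mathsf d(\nu_j,\nu)\to0$. Now sum over $j\ge0$. ∎

### 3.2 Potentials and their levels

Let $\mu,\nu$ have equal mass on a compact set, and let $c(x,y)$ be a continuous cost that vanishes on the diagonal. By Kantorovich duality there are continuous *potentials* $\phi,\psi$ with $\psi(y)-\phi(x)\le c(x,y)$, for which $\int\psi\,d\nu-\int\phi\,d\mu$ equals the minimal cost. In particular $\psi\le\phi$. We shall use the representation
$$\int\psi\,d\nu-\int\phi\,d\mu=\int_{\mathbb R}H(t)\,dt,\qquad H(t)=\nu(\psi>t)-\mu(\phi>t),\tag{3.1}$$
together with the bound
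$$H(t)\le\pi\{(x,y):\phi(x)\le t<\psi(y)\}\qquad\text{for every }\pi\in A(\mu,\nu).\tag{3.2}$$
Different plans may be used in (3.2) for different levels $t$.

### 3.3 Transport in which short moves are free

For compactly supported $\mu,\nu$, $s\ge1$ and $r\ge0$, define
$$T_{s,r}(\mu,\nu)=\min_{\pi\in A(\mu,\nu)}\int(|x-y|^s-r^s)_+\,d\pi,\qquad T_r=T_{1,r}.$$
Then $T_0=W_1$ and $T_r\le(W_\infty-r)_+$. Gluing of plans gives
$$T_{r+r'}(\mu,\nu)\le T_r(\mu,\mu')+T_{r'}(\mu',\nu).\tag{3.3}$$

**Lemma 3.2** (integer potentials). *Let $\mu,\nu$ be probability measures on a compact set $Z$, and let $r>0$. There are bounded Borel functions $a,b:Z\to\mathbb Z$ such that*
$$r^s\big(a(y)-b(x)\big)\le|x-y|^s,\qquad r^s\Big(\int a\,d\nu-\int b\,d\mu\Big)\ge T_{s,r}(\mu,\nu).$$

*Proof.* Take potentials for the cost $c=(|x-y|^s/r^s-1)_+$, and put $a=\lfloor\psi+u\rfloor$ and $b=\lfloor\phi+u\rfloor$. Then $a(y)-b(x)\le\lceil c(x,y)\rceil\le|x-y|^s/r^s$. The average of $\int a\,d\nu-\int b\,d\mu$ over $u\in[0,1]$ is $r^{-s}T_{s,r}$, so some $u$ will do. ∎

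**Lemma 3.3** (a direct estimate for scalar maps). *For compactly supported $\mu,\nu$,*
$$S_{p,1}^p(\mu,\nu)\le p(p-1)\int_0^\infty r^{p-2}\,T_r(\mu,\nu)\,dr .$$

*Proof.* Let $g$ be real and 1-Lipschitz. The monotone plan between $g_\sharp\mu$ and $g_\sharp\nu$ is optimal for every convex function of the displacement $z$. Its cost for $(|z|-r)_+$ is therefore $T_r(g_\sharp\mu,g_\sharp\nu)\le T_r(\mu,\nu)$. Integrate the identity $|z|^p=p(p-1)\int_0^\infty r^{p-2}(|z|-r)_+\,dr$ against this plan. ∎

### 3.4 Snowflake arcs

An *$s$-arc* in $\mathbb R^n$ is a map $\gamma:[0,1]\to\mathbb R^n$ such that, for some $\Lambda$,
$$|t-t'|^{1/s}\le|\gamma(t)-\gamma(t')|\le\Lambda|t-t'|^{1/s}\qquad\text{for all }t,t'.\tag{3.4}$$
A segment is a 1-arc. By a theorem of Assouad [2, §4], an $s$-arc exists in $\mathbb R^n$ whenever $1<s<n$. By scaling, $[0,1]$ can be replaced by any bounded interval without changing $\Lambda$.

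## 4. Lower bounds through Kantorovich potentials

In Sections 4.1–4.3 we fix $k\le p$ and write $S=S_{p,k}$. We take $s=1$ if $k=1$, and any $s\in[1,k)$ if $k\ge2$. Thus $s<p$, and $\mathbb R^k$ contains an $s$-arc.

### 4.1 From potentials to Lipschitz maps

**Lemma 4.1.** *Let $Z\subset\mathbb R^d$ be finite, and let $a,b:Z\to\mathbb R$ satisfy $a(y)-b(x)\le|x-y|^s$. There is a 1-Lipschitz map $g:\mathbb R^d\to\mathbb R^k$ with*
$$|g(x)-g(y)|^s\ge c\,\big(a(y)-b(x)\big)\qquad\text{for all }x,y\in Z.$$

*Proof.* If $k=1$, take $g(x)=\min_{y\in Z}[b(y)+|x-y|]$, which satisfies $a\le g\le b$ on $Z$.

For $k\ge2$ we place a function between $a$ and $b$ with a margin. For $x\in Z$ and $0\le t\le1$ let
$$G_t(x)=\min_{y\in Z}\big[b(y)+(2+t)|x-y|^s\big],$$
and let $\rho_t(x)$ be the distance from $x$ to the nearest minimiser. The function $t\mapsto G_t(x)$ is piecewise affine, with derivative $\rho_t(x)^s$ almost everywhere. Moreover $a+\rho_t^s\le G_t\le b$. Define
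$$G=\int_0^1st^{s-1}G_t\,dt,\qquad M=\int_0^1t^s\rho_t^s\,dt .$$
Integration by parts gives $G=G_1-M$. Since also $st^{s-1}\ge t^s$, we obtain
$$a+M\le G\le b-M.\tag{4.1}$$

Let $x,x'\in Z$, $h=|x-x'|$ and $\rho_t=\rho_t(x)$. Using the minimiser for $x$ as a competitor for $x'$ gives $G_t(x')-G_t(x)\le3sh(\rho_t+h)^{s-1}$. By Young's inequality, for every $\eta>0$,
$$st^{s-1}\big(G_t(x')-G_t(x)\big)\le3s^2h(t\rho_t+h)^{s-1}\le\eta^s(t\rho_t)^s+C_\eta^sh^s .$$
Integrating in $t$ and exchanging the roles of $x$ and $x'$, we find
$$|G(x)-G(x')|^{1/s}\le\eta M(x)^{1/s}+\eta M(x')^{1/s}+C_\eta|x-x'| .$$

Let $\gamma$ be an $s$-arc in $\mathbb R^k$ defined on an interval containing $G(Z)$. Choose $\eta=1/(4\sqrt k\Lambda)$, and put $e=M^{1/s}/(4\sqrt k)$ and $L=\Lambda C_\eta$. Each coordinate of $\gamma$ satisfies
$$|\gamma_i(G(x))-\gamma_i(G(x'))|\le e(x)+e(x')+L|x-x'| .$$
Hence the $L$-Lipschitz function
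$$g_i(x)=\min_{x'\in Z}\big[\gamma_i(G(x'))+e(x')+L|x-x'|\big]$$
differs from $\gamma_i\circ G$ by at most $e$ on $Z$. Thus $|g-\gamma\circ G|\le\frac14M^{1/s}$ on $Z$.

Suppose $a(y)>b(x)$. By (4.1), $\delta=G(y)-G(x)\ge a(y)-b(x)+M(x)+M(y)$. Therefore
$$|g(x)-g(y)|\ge\delta^{1/s}-\tfrac14M(x)^{1/s}-\tfrac14M(y)^{1/s}\ge\tfrac12\delta^{1/s}.$$
Dividing $g$ by $\sqrt kL$ completes the proof. ∎

**Proposition 4.1** (the bound at one scale). *For finitely supported probability measures $\mu,\nu$ and every $r>0$,*
$$r^{p-s}\,T_{s,r}(\mu,\nu)\le C\,S^p(\mu,\nu).$$

*Proof.* Take $a,b$ from Lemma 3.2 and apply Lemma 4.1 to $r^sa$ and $r^sb$. The integer $n=a(y)-b(x)$ satisfies $n_+^{p/s}\ge n$. Hence $|g(x)-g(y)|^p\ge cr^p(a(y)-b(x))$. Now integrate against an arbitrary plan. ∎

### 4.2 The potential of a random matching

Fix points $x_1,\dots,x_{2N}$, not necessarily distinct. Let $I$ be a uniformly random $N$-element subset of $\{1,\dots,2N\}$, and put
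$$\sigma=\frac1{2N}\sum_{i=1}^{2N}\delta_{x_i},\qquad\sigma_I=\frac1N\sum_{i\in I}\delta_{x_i},\qquad\nu_I=\frac{\sigma+\sigma_I}2,\qquad w=\mathbb E\,W_p^p(\sigma,\sigma_I).$$
For each $I$, fix potentials $\phi,\psi$ on $\{x_1,\dots,x_{2N}\}$ for the pair $(\sigma,\nu_I)$ and the cost $|x-y|^p$. Arrange the numbers $\psi(x_i)$ as $\psi_{(1)}\ge\dots\ge\psi_{(2N)}$, and set
$$\ell_n=\psi_{(n)}-\psi_{(2N+1-n)},\qquad1\le n\le N.$$

**Proposition 4.2** (spread of the potential). *With an absolute constant $C$,*
$$\mathbb E\,\ell_n\le C\,Nn^{-1/2}\,w\qquad(1\le n\le N).$$

*Proof.* Let $I'$ be an independent copy of $I$, and let $\zeta=\int\psi\,d(\sigma_{I'}-\sigma)$. The potentials of $(\sigma,\nu_I)$ are admissible for any other pair of measures, so
$$W_p^p\Big(\sigma,\frac{\sigma_I+\sigma_{I'}}2\Big)\ge W_p^p(\sigma,\nu_I)+\frac\zeta2 .$$
By convexity, $\zeta_+\le W_p^p(\sigma,\sigma_I)+W_p^p(\sigma,\sigma_{I'})$. Since $\zeta$ has mean zero,
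$$\mathbb E|\zeta|\le4w.\tag{4.2}$$

Now fix $I$. For $i\le n$, pair the index of rank $i$ with the index of rank $2N+1-i$. Call a pair *split* if exactly one of its members lies in $I'$. Each pair is split with probability $N/(2N-1)$, so the number $K\le n$ of split pairs has mean at least $n/2$.

Condition further on which pairs are split and on the part of $I'$ outside these pairs. Then
$$\zeta=\text{constant}+\frac1{2N}\sum_{i\text{ split}}\varepsilon_i\ell_i,$$
with independent fair signs $\varepsilon_i$ and with $\ell_i\ge\ell_n$. Adding a constant cannot decrease the mean modulus of a symmetric variable. Khintchine's inequality and $\sqrt K\ge K/\sqrt n$ therefore give
$$\mathbb E\big[|\zeta|\,\big|\,I\big]\ge\frac{c\,\ell_n}N\,\mathbb E\big[\sqrt K\,\big|\,I\big]\ge\frac{c\sqrt n\,\ell_n}{2N}.$$
Together with (4.2), this proves the claim. ∎

### 4.3 The largest possible gain

**Theorem 4.1** (limit of direct estimates). *For every $d$, every law $\mu$ on $\mathbb R^d$ with finite $p$-th moment, and every $N$,*
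$$\mathbb E\,W_p^p(\mu,\mu_N)\le C_p\,N^{\frac{p-1}{2p}}\;\mathbb E\,S_{p,1}^p(\mu,\mu_N).$$
*If $2\le k\le p$, then for every $\varepsilon>0$,*
$$\mathbb E\,W_p^p(\mu,\mu_N)\le C_{p,\varepsilon}\,N^{\frac{p-k}{2p}+\varepsilon}\;\mathbb E\,S_{p,k}^p(\mu,\mu_N).$$

*Proof.* Put $\vartheta=1-s/p>0$. Both assertions follow once we prove the inequality with the factor $CN^{\vartheta/2}$. We first work in the setting of Section 4.2.

*Step 1: splitting the levels.* Let $n_j=\lceil2^{-j}N\rceil$ for $0\le j\le j_*$, where $j_*$ is the first index with $n_{j_*}=1$. The intervals
$$J_j=[\psi_{(2N+1-n_j)},\,\psi_{(n_j)}]$$
increase with $j$, have lengths $\ell_{n_j}$, and end with $[\min\psi,\max\psi]$. Let $H$ be as in (3.1) for the pair $(\sigma,\nu_I)$. Since $\psi\le\phi$, (3.2) shows that $H\le0$ outside $J_{j_*}$. With $E_0=J_0$ and $E_j=J_j\setminus J_{j-1}$, we get
$$W_p^p(\sigma,\nu_I)\le\sum_{j=0}^{j_*}\int_{E_j}H(t)\,dt .$$

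Suppose $j\ge1$ and $[\phi(x),\psi(y))$ meets $E_j$. Then either $\psi(y)>\max J_{j-1}$, or $\psi(x)\le\phi(x)<\min J_{j-1}$. Each alternative concerns at most $n_{j-1}-1\le2^{1-j}N$ indices, and each index has mass at most $1/N$ under $\sigma$ and under $\nu_I$. Hence every plan gives these pairs mass at most $4\cdot2^{-j}$. This bound is trivially true for $j=0$ as well.

*Step 2: one group of levels.* Fix $r>0$ and use (3.2) with a plan $\pi$ that is optimal for $T_{s,r}(\sigma,\nu_I)$:
$$\int_{E_j}H\,dt\le\int\big|E_j\cap[\phi(x),\psi(y))\big|\,d\pi(x,y).$$
If $|x-y|\le2r$, the integrand is at most $(2r)^p$. Otherwise it is at most
$$\min(\ell_{n_j},|x-y|^p)\le\ell_{n_j}^\vartheta|x-y|^s\le2\ell_{n_j}^\vartheta\big(|x-y|^s-r^s\big).$$
By Step 1 and Proposition 4.1,
$$\int_{E_j}H\,dt\le C\,2^{-j}r^p+C\Big(\frac{\ell_{n_j}}{r^p}\Big)^{\vartheta}S^p(\sigma,\nu_I).$$

*Step 3: summation.* Indices with $\ell_{n_j}=0$ contribute nothing. For the others choose $r^p=\eta\,2^{j/4}N^{-1/2}\ell_{n_j}$, with $\eta>0$ to be fixed. Summing over $j$ gives
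$$W_p^p(\sigma,\nu_I)\le C\eta N^{-1/2}\sum_j2^{-3j/4}\ell_{n_j}+C\eta^{-\vartheta}N^{\vartheta/2}S^p(\sigma,\nu_I).$$
Proposition 4.2 gives $\mathbb E\ell_{n_j}\le C2^{j/2}N^{1/2}w$, so the first term has mean at most $C\eta w$. By Lemma 3.1 the left side has mean at least $cw$. For a small fixed $\eta$ the first term can be absorbed, and
$$w\le CN^{\vartheta/2}\,\mathbb E\,S^p(\sigma,\nu_I)\le CN^{\vartheta/2}\,\mathbb E\,S^p(\sigma_{I^c},\sigma_I).\tag{4.3}$$
The last step uses convexity and $\sigma=\frac12(\sigma_I+\sigma_{I^c})$.

*Step 4: random points.* Let $x_1,\dots,x_{2N}$ now be independent with law $\mu$. Then $\sigma_I$ and $\sigma_{I^c}$ are independent copies of $\mu_N$. Jensen's inequality and the triangle inequality give
$$\mathbb EW_p^p(\mu,\mu_N)\le\mathbb EW_p^p(\sigma_{I^c},\sigma_I)\le2^p\,\mathbb Ew,\qquad\mathbb ES^p(\sigma_{I^c},\sigma_I)\le2^p\,\mathbb ES^p(\mu,\mu_N).$$
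Averaging (4.3) over the points completes the proof. ∎

**Remark 4.1** (other input spaces). The proof uses only the metric of $\mathbb R^d$. The theorem holds, with the same constants, on every Polish metric space.

### 4.4 Residuals of minimisers

**Theorem 4.2** (minimality saves at most a logarithm). *Let $k=1$ and $f=0$. Let $\mu$ be a law, not a Dirac mass, on a compact set $D$ of diameter $\Delta$, and write $\Sigma=\mathbb E\,S_{p,1}^p(\mu,\mu_N)$. For every $N$ there is a finite set $V$ of 1-Lipschitz ReLU networks such that every measurable choice of minimisers satisfies*
$$\mathbb E\,\mathcal R_{\mathbf X}^p\ge\frac{c_p\,\Sigma}{\log(2p\Delta^p/\Sigma)}\ge\frac{c(p,\mu,\Delta)\;\mathbb E\,W_p^p(\mu,\mu_N)}{N^{(p-1)/(2p)}\log(N+1)} .$$

*Proof.* The second inequality follows from Theorem 4.1 and from $\Sigma\ge c(p,\mu)N^{-p/2}$, which is obtained by taking $g$ to be a suitable coordinate.

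Write $T_r=T_r(\mu,\mu_N)$ and $\Theta=\max_{r>0}r^{p-1}\mathbb ET_r$. We have $T_r\le(\Delta-r)_+$. Hence Lemma 3.3 gives, for $0<r_0<\Delta$,
$$\Sigma\le p\Delta r_0^{p-1}+p(p-1)\Theta\log(\Delta/r_0).$$
Choosing $r_0$ so that the first term is $\Sigma/2$, we get $\Sigma\le2p\,\Theta\log(2p\Delta^p/\Sigma)$. It therefore suffices to achieve $\mathbb E\mathcal R_{\mathbf X}^p\ge c_p\Theta$.

Choose $r$ so that the maximum $\Theta$ is attained at $3r$, and put $\kappa=6^{1-p}/12$. Then
$$2\kappa\,\mathbb ET_{r/2}\le\tfrac16\,\mathbb ET_{3r}.\tag{4.4}$$
Let $\chi:[0,\infty)\to\mathbb R$ be continuous, with $\chi(0)=0$ and with slopes $0,\kappa,1$ on the successive thirds of each interval $[3jr,3(j+1)r]$. For a 1-Lipschitz function $G\ge0$ on $D$, define
$$n_0=\lceil G/3r\rceil,\qquad n_v=\#\{j\ge0:G\ge(3j+v)r\},\qquad Q_v=\int n_v\,d\mu_N-\int n_0\,d\mu\quad(v=1,2,3),$$
and
$$g=\chi\circ G-(1+\kappa)r\int n_0\,d\mu .$$
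These functions $g$ form a deterministic family $\mathcal G$. They are 1-Lipschitz and satisfy $|\int g\,d\mu|\le2r$, so $\mathcal G$ is precompact in $C(D)$. Since $(1+\kappa)rn_3\le\chi\circ G\le\kappa rn_1+rn_2$, we have
$$(1+\kappa)rQ_3\le\int g\,d\mu_N\le\kappa rQ_1+rQ_2.$$

If $n_v(y)-n_0(x)=i\ge1$, then $[G(x),G(y)]$ contains $i$ intervals of the form $[3jr,(3j+v)r]$. For $v=1$ this gives $ir\le2(|x-y|-r/2)$, whence $rQ_1\le2T_{r/2}$. For $v=2$ it gives $|g(x)-g(y)|^p\ge(\kappa r)^pi$, whence $W_p^p(g_\sharp\mu,g_\sharp\mu_N)\ge(\kappa r)^pQ_2$. Thus
$$W_p^p(g_\sharp\mu,g_\sharp\mu_N)\ge\kappa^pr^{p-1}\Big(\int g\,d\mu_N-2\kappa T_{r/2}\Big)\qquad\text{for all }g\in\mathcal G.\tag{4.5}$$

Next take $a,b$ from Lemma 3.2, with $s=1$ and radius $3r$. After adding an integer to both, we may assume $a\ge0$. The function $G=\inf_x[3rb(x)+|\cdot-x|]$ satisfies $3ra\le G\le3rb$, so for this $G$ we have $3rQ_3\ge T_{3r}$. Hence
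$$\sup_{g\in\mathcal G}\int g\,d\mu_N\ge\tfrac13T_{3r}.\tag{4.6}$$

Piecewise affine 1-Lipschitz functions are dense among the 1-Lipschitz functions on $D$, as one sees by taking minima of polyhedral cones. They are ReLU networks [1]. Choose a finite set $\mathcal G_\varepsilon$ of them within Hausdorff distance $\varepsilon$ of $\mathcal G$ in $C(D)$, and let $V=\{M-g:g\in\mathcal G_\varepsilon\}$. As the constant $M$ tends to infinity,
$$\mathcal E_N(M-g)=M^p-pM^{p-1}\Big(\int g\,d\mu_N+O(1/M)\Big),$$
uniformly in $g$ and in the sample. A minimiser therefore nearly maximises $\int g\,d\mu_N$. By (4.5) and (4.6),
$$\mathcal R_{\mathbf X}^p\ge\kappa^pr^{p-1}\big(\tfrac13T_{3r}-2\kappa T_{r/2}\big)-o(1)$$
as $\varepsilon\to0$ and $M\to\infty$, uniformly in the sample. Taking expectations and using (4.4) completes the proof. ∎

**Remark 4.2** (structural assumptions). The set $V$ is built for the given $\mu$ and $N$, and it is not a full architecture. The theorem applies to estimates of $\mathcal R_{\mathbf X}$ which, like (1.2), hold for every $V$. It leaves room for better bounds on particular architectures.

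## 5. Sharpness results

Our laws are images of the Lebesgue measure $\lambda$ on $[0,1]$ under curves. Let $\hat\lambda$ be the empirical measure of independent uniform variables $U_1,\dots,U_N$. For a dyadic interval $J$, let $N_J$ be the number of $U_i$ in $J$. Let $\lambda_l$ be the histogram that spreads the mass $N_J/N$ uniformly over each $J$ of length $2^{-l}$, so that $\lambda_0=\lambda$. We write $\|\cdot\|_{TV}$ for the total variation norm.

We shall use two standard facts. First, if a distribution function on $[0,1]$ is uniformly within $h$ of the identity, then the monotone plan from $\lambda$ moves no point by more than $h$. Second, by the Dvoretzky–Kiefer–Wolfowitz inequality, the Kolmogorov statistic of $n$ uniform points has $q$-th moment at most $C_qn^{-q/2}$.

### 5.1 A fixed law with the largest gain

The next lemma shows that a long chain of short moves in $\mathbb R^k$ can be shortened.

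**Lemma 5.1.** *Let $\alpha,\beta$ be measures of equal mass on a compact set $K\subset\mathbb R^k$ of diameter at most $R$. If some plan between them moves no point by more than $\epsilon\in(0,R]$, then*
$$W_p^p(\alpha,\beta)\le C\,R^k\epsilon^{p-k}\,\|\alpha-\beta\|_{TV}.$$

*Proof.* Take potentials on $K$ for the cost $|x-y|^p$. Since $\psi\le\phi$, the function $H$ in (3.1) is at most $\|\alpha-\beta\|_{TV}$.

Cover $K$ by $C(R/\epsilon)^k$ closed balls $B_i$ of radius $\epsilon$ centred in $K$. Each interval $[\min_{K\cap2B_i}\phi,\ \max_{K\cap2B_i}\psi]$ is empty or has length at most $(4\epsilon)^p$. By (3.2), applied to the given plan, $H\le0$ outside these intervals. ∎

**Theorem 5.1** (direct estimate on a snowflake arc). *Let $k\le p$, $1\le s<d$ and $p-k<s\le p$. Let $\gamma$ be an $s$-arc in $\mathbb R^d$ and $\mu=\gamma_\sharp\lambda$. For all $N$,*
$$\mathbb E\,W_p^p(\mu,\mu_N)\asymp N^{-\frac p{2s}},\qquad\mathbb E\,S_{p,k}^p(\mu,\mu_N)\le C\,N^{-\frac{s+p-k}{2s}}.$$
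*In particular, if $d>p$, the choice $s=p$ gives $\operatorname{Gain}_{p,k}(\mu,N)\ge c\,N^{(p-k)/(2p^2)}$.*

*Proof.* We may take $\mu_N=\gamma_\sharp\hat\lambda$. By (3.4) and Jensen's inequality,
$$\Big|\frac1N\sum_iU_i-\frac12\Big|^{p/s}\le W_p^p(\mu,\mu_N)\le\Lambda^p\,W_\infty(\lambda,\hat\lambda)^{p/s}.$$
Both outer terms have mean of order $N^{-p/(2s)}$. This proves the first assertion.

Put $\tau=(p-k)/s\in[0,1)$, and let $g:\mathbb R^d\to\mathbb R^k$ be 1-Lipschitz. Consider a dyadic interval $J$ of length $2^{-l}$ with $N_J\ge1$. Let $Y_J$ be the absolute difference between the numbers of sample points in its two halves.

The restrictions of $\lambda_l$ and $\lambda_{l+1}$ to $J$ have equal mass and differ by $Y_J/N$ in total variation. The monotone plan between them moves points by at most $2^{-l}Y_J/N_J$. If $Y_J>0$, apply Lemma 5.1 to their images under $g\circ\gamma$, with $R=\Lambda2^{-l/s}$ and $\epsilon=R(Y_J/N_J)^{1/s}$. The resulting bound does not depend on $g$, and summation over $J$ gives
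$$S_{p,k}^p(\gamma_\sharp\lambda_l,\gamma_\sharp\lambda_{l+1})\le\frac{C\,2^{-lp/s}}N\sum_{J:\,N_J\ge1}\frac{Y_J^{1+\tau}}{N_J^{\tau}} .$$

We have $\mathbb E[Y_J^2\mid N_J]=N_J$ and $\mathbb EN_J=N2^{-l}$. Two applications of Jensen's inequality bound the mean contribution of each $J$ to the sum by $(N2^{-l})^{(1-\tau)/2}$. Since $p\ge s$,
$$\mathbb E\,S_{p,k}^p(\gamma_\sharp\lambda_l,\gamma_\sharp\lambda_{l+1})\le C\,N^{-(1+\tau)/2}\,2^{-l(1-\tau)/2}.$$
Finally, $S_{p,k}(\gamma_\sharp\lambda_l,\mu_N)\le\Lambda2^{-l/s}\to0$. We sum over $l$, using the triangle and Minkowski inequalities. ∎

**Remark 5.1** (the improved generalisation bound). Take $s=p<d$ and suppose $L_{\mathbf X}\le L_N$ almost surely. Then (1.1) and Theorem 5.1 give, for every $V$,
$$\big(\mathbb E\|u_{\mathbf X}-f\|_{L^p(\mu)}^p\big)^{1/p}\le\inf_{\varphi\in V}\|\varphi-f\|_{L^p(\mu)}+C\,L_N\,N^{-\frac{2p-k}{2p^2}} .$$
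For the same law, (1.2) gives only $L_NN^{-1/(2p)}$.

### 5.2 Scalar outputs in the plane

For $p>2$ the plane contains no $p$-arc. We use instead a long string of small snowflakes, followed by a straight path that returns alongside it.

**Theorem 5.2** (sharpness in the plane). *Let $p>2$. For every sufficiently large $N$ there is a compactly supported law $\mu$ on $\mathbb R^2$ with*
$$\mathbb E\,W_p^p(\mu,\mu_N)\ge c\,N^{-1/2},\qquad\mathbb E\,S_{p,1}^p(\mu,\mu_N)\le C\,N^{-1+\frac1{2p}} .$$
*Hence $\operatorname{Gain}_{p,1}(\mu,N)\ge c\,N^{(p-1)/(2p^2)}$.*

*Proof. Step 1: the curve.* Put
$$s=2-\frac1p,\qquad m=N^{-1/2},\qquad\epsilon=m^{1/p},\qquad n=\lceil\epsilon^{s-p}\rceil,\qquad b=\lceil\epsilon^{-s}\rceil .$$
Take a planar $s$-arc, pass to a subarc whose endpoints realise its diameter, and rescale. We obtain a curve $\gamma:[0,1]\to[0,1]\times[-1,1]$ from $(0,0)$ to $(1,0)$, with $|\gamma(t)-\gamma(t')|\asymp|t-t'|^{1/s}$.

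Define $\beta:[0,4n]\to\mathbb R^2$ as follows, for $0\le i<n$ and $0\le v\le1$:
$$\beta(2i+v)=(2i,0)+\gamma(v),\qquad\beta(2i+1+v)=(2i+1+v,0),$$
$$\beta(2n+v)=(2n,2v),\qquad\beta(u)=(4n+1-u,2)\quad(2n+1\le u\le4n).$$
Let $\Gamma_0(t)=\beta(4nt)$. Define $\Gamma$ in the same way, with $\gamma$ replaced by its polygonal interpolant at the points $j/b$. Set $\mu=\Gamma_\sharp\lambda$ and $\mu_N=\Gamma_\sharp\hat\lambda$. Since $nb\le4/m$, the construction gives:

(a) $|\Gamma-\Gamma_0|\le C\epsilon$, and $\Gamma$ is $(C\epsilon/m)$-Lipschitz;

(b) $\Gamma$ is $8n$-Lipschitz on $[\frac12,1]$;

(c) $|\Gamma(t)-\Gamma(1-t)|\le C$ for all $t$.

*Step 2: the matching cost.* Let $n\theta(t)$ be the length of $[0,4nt]\cap\bigcup_{i<n}[2i,2i+1]$, so that $0\le\theta\le1$. We claim that
$$\min\big(n|\theta(t)-\theta(t')|,\,1\big)\le C\,|\Gamma_0(t)-\Gamma_0(t')|^s.\tag{5.1}$$
Only points at distance less than 1 with different values of $\theta$ need to be considered. Such points lie on the same copy of $\gamma$, or on a copy and an adjacent horizontal segment. In the first case (5.1) is the lower bound for $\gamma$. In the second case, replace the point on the segment by the common endpoint. This does not change $\theta$ and does not increase the distance, so the first case applies.

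Put $z=|\Gamma(t)-\Gamma(t')|+\epsilon$, and combine (5.1) with (a). If $n|\theta(t)-\theta(t')|\ge1$, then $z\ge c$. Otherwise $|\theta(t)-\theta(t')|\le Cz^s\epsilon^{p-s}\le Cz^p$. In both cases
$$|\theta(t)-\theta(t')|\le C\big(|\Gamma(t)-\Gamma(t')|^p+m\big).$$
Lifting an optimal plan to $A(\lambda,\hat\lambda)$, we obtain
$$\Big|\int\theta\,d(\hat\lambda-\lambda)\Big|\le C_0\big(W_p^p(\mu,\mu_N)+m\big).$$
We have $\theta=1$ on $[\frac12,1]$ and $\theta\le\frac12$ on $[0,\frac18]$, so the variance of $\theta(U_1)$ is bounded below. By the Berry–Esseen theorem, for large $N$ the left side exceeds $2C_0m$ with probability at least $c$. Hence $\mathbb EW_p^p(\mu,\mu_N)\ge cm$.

*Step 3: transport along the return path.* For $|J|=2^{-l}$, let $D_J$ be the Kolmogorov statistic of the sample points in $J$, rescaled to $[0,1]$. Set $D_J=0$ if there are none. Put $h_l=2^{-l}\max_JD_J$, so that $W_\infty(\lambda_l,\hat\lambda)\le h_l\le2^{-l}$.

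Let $\nu=\frac12(\mu+\mu_N)$. Fix $l$, let $\xi=\frac12(\lambda_l-\lambda)$, and let $\xi^*$ be the image of $\xi$ under $t\mapsto\max(t,1-t)$. The density of $\xi^*$ is at least $-1$, so $\lambda+\xi^*$ is a probability measure. Its distribution function equals the identity on $[0,\frac12]$ and is within $h_0$ of it elsewhere. Using, in turn, (b), Kantorovich–Rubinstein duality with (c), and (a), we find
$$W_\infty\big(\mu,\Gamma_\sharp(\lambda+\xi^*)\big)\le\rho_*:=8nh_0,$$
$$W_1\big(\Gamma_\sharp(\lambda+\xi^*),\Gamma_\sharp(\lambda+\xi)\big)\le\omega_l:=C\|\lambda_l-\lambda\|_{TV},$$
$$W_\infty\big(\Gamma_\sharp(\lambda+\xi),\nu\big)\le\rho_l:=C\epsilon h_l/m .$$

Given $r>0$, use the first $l$ with $2\rho_l\le r$. Since $\omega_0=0$, (3.3) yields
$$T_r(\mu,\nu)\le\rho_*\mathbf 1_{\{r<2\rho_*\}}+\sum_{l\ge1}\omega_l\,\mathbf 1_{\{r<2\rho_{l-1}\}} .$$
By Lemmas 3.1 and 3.3,
$$S_{p,1}^p(\mu,\mu_N)\le C\rho_*^p+C\sum_{l\ge1}\rho_{l-1}^{p-1}\,\omega_l.\tag{5.2}$$

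*Step 4: moments.* Since $p>2$, we can fix an even integer $q\ge2p$ with $(p-1)(\frac12-\frac1q)>\frac12$. For every positive integer $j$, the binomial variable $N_J$ satisfies
$$\mathbb E(1+N_J)^{-j}\le j!\;\mathbb E\frac1{(N_J+1)\cdots(N_J+j)}\le j!\,(N2^{-l})^{-j}.$$
Conditioning on $N_J$ therefore gives $\mathbb ED_J^q\le C(N2^{-l})^{-q/2}$. Summing over the $2^l$ intervals, we get
$$(\mathbb Eh_l^q)^{1/q}\le C\,2^{-l(1/2-1/q)}\,m .$$
Also $\mathbb E\omega_l^2\le C2^l\sum_J\operatorname{Var}(N_J/N)\le C2^lm^2$. By the Cauchy–Schwarz inequality, the mean of (5.2) is at most
$$C(nm)^p+C\epsilon^{p-1}m\sum_{l\ge1}2^{\,l/2-l(p-1)(1/2-1/q)} .$$
The series converges by the choice of $q$. Since $nm\le2\epsilon^s$, both terms are at most $Cm^{2-1/p}$, as required. ∎

**Remark 5.2** (dimension dependence). The gain is invariant under dilations, so all the examples can be placed in the unit cube. For $k=1$, Theorem 5.1 covers $d>p$, and Theorem 5.2 covers every $d\ge2$ when $p>2$. In the remaining case $p=d=2$, Theorem 5.1 with $s$ close to 2 gives a gain of order at least $N^{1/8-\varepsilon}$. The exponent $(p-1)/(2p^2)$ is thus optimal for every $1<p<\infty$ and every $d\ge2$.

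The law in Theorem 5.2 depends on $N$. We do not determine the largest gain of a fixed law when $2\le d<p$, nor the largest gain for $2\le k<d<p$.
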